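\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[title]{appendix}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\pto}{\stackrel{p}{\to}}
\title{\bf Data Fusion with Very Large Neighbors:\\ Condensation on Extreme Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The density ratio model with variable tilts is studied when the neighboring samples have comparable sizes and are much larger than the reference sample. For a correct model with square integrable tilts, the estimation error is shown to be asymptotically the projection of the usual normal vector on a random convex set, determined by the extreme observations of the neighbors. The set is identified for gamma and lognormal samples with tilts taken from $(x,\log x,\log^2x)$. For two lognormal samples and the full tilt, as the neighbor grows superpolynomially in the reference size, the limiting size of the 5\% Z-test for the term $x$ rises to 52.5\% and then falls to 2.5\%. The limiting coverage of the 95\% interval for a threshold probability has infimum 47.5\% over thresholds and growth rates. The likelihood ratio test keeps its level, and deleting extreme observations restores the normal theory at every growth rate.
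\end{abstract}

\section{Introduction}

Residential radon measurements are positive, strongly right skewed, and very unevenly spread over counties. To estimate the probability that a home in a given county exceeds a threshold, Zhang, Pyne and Kedem \cite{ZPK} fuse the data of that county with those of its neighbors through a {\em density ratio model} (DRM) with {\em variable tilts}. Each tilt is a part of $(x,\log x,\log^2x)$, a vector chosen to accommodate both gamma and lognormal distributions. The terms to be kept are decided by Z-tests in pairwise fusions. A neighbor can be far larger than the reference: in one period, 816 measurements from Beaver county are fused with 12,328 from Allegheny county.

One expects a larger neighbor to make such an analysis more reliable. The theory of very unequal samples \cite{Owen,Wang,ZC} supports this, but it assumes that the tilt has an exponential moment. The gamma--lognormal tilt has none under either of the two families for which it was designed. The term $x$ has no exponential moment under a lognormal law, and $\log^2x$ has none under a gamma law. What, then, happens to the fused estimator, its tests and its intervals as the neighbors grow?

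In this paper we answer this question for a correctly specified DRM with square integrable tilts and neighbors of comparable sizes. We show that the extreme observations of the neighbors confine the estimation error to a random convex set, and that the error is the projection of the usual normal vector on that set. The part removed by the projection is absorbed by observations whose total weight tends to zero. We call this {\em condensation}. It does not enlarge the error, but it can make the reported standard errors much too small.

We proceed in two stages. First we give the general result, its consequences for pairwise tests, and a remedy. We then compute the convex set in examples. For a Pareto law, the test of equidistribution already fails at a polynomial imbalance. For gamma and lognormal laws the imbalance must be superpolynomial, and we obtain the exact limiting size of the tilt selection test and the exact limiting coverage of the intervals at fixed thresholds. All results are asymptotic.

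\section{Methodology}

\subsection{Density Ratio Model}

Consider independent random samples of sizes $n_0,\dots,n_m$ from fixed distributions $G=G_0,G_1,\dots,G_m$ on the line, such that
\begin{equation}
\frac{dG_k}{dG}(x)=w_k(x)=\exp(\alpha_k+\beta_k^\top h_k(x)),\qquad k=1,\dots,m .
\label{DRM}
\end{equation}
We write $n=n_0$ for the size of the {\em reference} sample and $N=n_1+\dots+n_m$. Our standing assumption is the following.

\medskip\noindent
{\bf (A)} $n\to\infty$, $N/n\to\infty$ and $n_k/N\to\lambda_k>0$ for $k\ge1$. Every tilt is square integrable under each of $G_0,\dots,G_m$. For each $k$, the components of $(1,h_k)$ are linearly independent in $L^2(G)$.
\medskip

No upper bound is placed on $N$. Let $t_i$ be the fused observations, and let $k_i$ be the sample to which $t_i$ belongs. For $\theta=(\alpha_k,\beta_k)_{k\ge1}$ and $w_0\equiv1$, put
\[
\pi_k(x;\theta)=\frac{n_kw_k(x;\theta)}{\sum_{j=0}^mn_jw_j(x;\theta)} .
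\]
Up to a constant, the profile empirical log-likelihood of \cite{ZPK} and the fused estimator are
\begin{equation}
l(\theta)=\sum_i\log\pi_{k_i}(t_i;\theta),\qquad
\tilde G(T)=\frac1n\sum_i\omega_iI[t_i\le T],
\label{est}
\end{equation}
where $\tilde\theta$ maximizes $l$ without constraints and $\omega_i=\pi_0(t_i;\tilde\theta)$. Let $\mathcal I$ be the negative Hessian of $l$ at $\tilde\theta$. The plug-in version of the variance formula in \cite{ZPK} is
\begin{equation}
\tilde V(T)=\frac1{n^2}\sum_i\omega_i^2I[t_i\le T]-\frac{\tilde G^2(T)}n+\dot G^\top\mathcal I^{-1}\dot G ,
\label{var}
\end{equation}
where $\dot G$ is the gradient at $\tilde\theta$ of $n^{-1}\sum_i\pi_0(t_i;\theta)I[t_i\le T]$. The 95\% interval for the threshold probability is $1-\tilde G(T)\pm1.96\,\tilde V^{1/2}(T)$. Throughout, 1.96 stands for the 0.975 quantile of the standard normal CDF $\Phi$.

\subsection{Estimation and Asymptotic Result}

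The proofs of the four theorems below are given in the Appendix.

Let $\mathcal H_k$ be the span of the components of $(1,h_k)$, and let $\mathcal H=\bigcap_k\mathcal H_k$ be the part common to all the tilts. We suppose that $\mathcal H$ contains a nonconstant function. Choose a basis $1,q_1,\dots,q_d$ of $\mathcal H$ which is orthonormal in $L^2(G)$, and put
\[
Z_n=\frac1{\sqrt n}\sum_{k_i=0}q(t_i)\stackrel d\to N(0,I_d),\qquad c(T)=\int_{x\le T}q\,dG .
\]

Fix any $c_0>0$ and let $b(x)=c_0(1+\sum_k|h_k(x)|)$. An observation is called {\em remote} if $b(t_i)>\sqrt n$. Let $R$ index the remote observations of the neighbors, and let $r(x)=n/\sum_{k\ge1}n_kw_k(x)$ be the true odds of the reference sample at $x$. Define
\begin{equation}
\Psi_n(u)=\sum_{i\in R}r(t_i)\exp\Big(\frac{u^\top q(t_i)}{\sqrt n}\Big),\qquad
K_n=\{u\in\mathbb R^d:\Psi_n(u)\le1\}.
\label{K}
\end{equation}
The set $K_n$ is closed and convex, and it is independent of $Z_n$. Let $Z_n^*$ be the point of $K_n$ nearest to $Z_n$.

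\begin{theorem}\label{main}
Assume (A). With probability tending to one, $0\in K_n$ and $\tilde\theta$ exists and is unique. For each $k\ge1$ and each fixed $T$,
\begin{align}
\sqrt n\,\big(\log w_k(\cdot;\tilde\theta)-\log w_k\big)&=-q^\top Z_n^*+o_p(1)\quad\text{in }\mathcal H_k,\label{theta}\\
\sqrt n\,\big(\tilde G(T)-G(T)\big)&=c(T)^\top Z_n^*+o_p(1).\label{G}
\end{align}
Moreover,
\begin{equation}
\sum_{i\in R}\omega_i\pto0,\qquad \frac1{\sqrt n}\sum_{i\in R}\omega_iq(t_i)=Z_n-Z_n^*+o_p(1).
\label{cond}
\end{equation}
\end{theorem}

Relation (\ref{cond}) is the condensation. The weights $\omega_i$ add up to $n$, and the remote observations together receive a vanishing fraction of a single unit. Yet they carry all of $Z_n-Z_n^*$.

If $\int e^{\epsilon|q|}dG<\infty$ for some $\epsilon>0$, then $Z_n^*=Z_n$ with probability tending to one, by (\ref{light}) below. We then recover the known normal limit. In every case $|Z_n^*|\le|Z_n|$ when $0\in K_n$, so the projection never enlarges the standardized error.

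\subsection{Tests of Significance}

Tilts are chosen by pairwise fusion, so let $m=1$. The chi-square statistic of \cite{ZPK}, centered at the true $\beta_1$, is
\[
\chi^2=(\tilde\beta_1-\beta_1)^\top\big[(\mathcal I^{-1})_{\beta\beta}\big]^{-1}(\tilde\beta_1-\beta_1).
\]
For $\beta_1=0$ it tests equidistribution. The Z-statistic of a single coefficient is its error divided by the square root of the corresponding diagonal entry of $\mathcal I^{-1}$.

We say that $Y_n=o_p(1)$ {\em on} events $A_n$ if $Y_nI_{A_n}\pto0$. We say that $Y_n\to\infty$ on $A_n$ if $\Prob(A_n,\,Y_n\le C)\to0$ for every $C$.

\begin{theorem}\label{tests}
Assume (A) and $m=1$. The likelihood ratio statistic, based on $l$, for the true value of $\beta_1$ is
\[
|Z_n|^2-|Z_n-Z_n^*|^2+o_p(1).
\]
Hence that test is asymptotically of level at most the nominal one. In contrast, $\chi^2\ge|Z_n^*|^2+o_p(1)$, and for every $\epsilon>0$,
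\[
\chi^2\to\infty\quad\text{on}\quad\{(Z_n-Z_n^*)^\top Z_n^*>\epsilon\}.
\]
\end{theorem}

\subsection{Trimmed Model}

The remote observations can be recognized from the data, since $b$ is known. The {\em trimmed} fit omits them from all the sums in (\ref{est}) and (\ref{var}).

\begin{theorem}\label{trim}
Assume (A). For the trimmed fit, (\ref{theta}) and (\ref{G}) hold with $Z_n$ in place of $Z_n^*$, and $n\tilde V(T)\pto|c(T)|^2$. Thus the intervals have limiting coverage 0.95 whenever $c(T)\ne0$. For $m=1$, the chi-square and Z-statistics have their nominal limiting distributions.
\end{theorem}

\section{Pareto Example}

Let $m=1$ and $h_1(x)=x$. Suppose both samples come from the Pareto law $1-G(x)=x^{-p}$, $x\ge1$, with $p>2$ and standard deviation $\tau$. Take
\[
N\sim(A\sqrt n\log n)^p,\qquad 0<A<\infty .
\]
Here $q(x)=(x-\E X)/\tau$ and $r\equiv n/N$. The largest observation $M$ of the neighbor satisfies $N^{-1/p}M\stackrel d\to\mathcal E^{-1/p}$, where $\mathcal E$ is standard exponential. So, with probability tending to one, $R$ is not empty and $K_n=(-\infty,z_n]$ with $z_n>0$. Bounding the sum in (\ref{K}) by its largest term gives
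\[
\log(N/n)-\log|R|\le z_nq(M)/\sqrt n\le\log(N/n).
\]
Since $\E|R|=O(\log^pn)$, it follows that
\[
Z_n^*\stackrel d\to\min(Z,z),\qquad z=\frac{\tau(p-2)}{2A}\,\mathcal E^{1/p},
\]
where $Z\sim N(0,1)$ is independent of $\mathcal E$. The limit is a normal variable censored at a random point.

By Theorem \ref{tests}, the lower limit of the size of the 5\% chi-square test is at least
\[
0.025+\Prob\big(Z>\min(z,1.96)\big).
\]
This exceeds 0.05 for every $A$, and it tends to 0.525 as $A\to\infty$. For $p=3$, a neighbor with size of order $n^{3/2}\log^3n$ is already too large.

\section{Gamma and Lognormal Example}

Suppose now that each $h_k$ is a subvector of $(x,\log x,\log^2x)$, that (\ref{DRM}) holds, and that each of $G_0,\dots,G_m$ is a gamma or a lognormal law. The sample sizes are as in (A), and the rest of (A) is then automatic. The fit does not use the parametric forms. Table \ref{heavy} lists the term $s$ which has no exponential moment under $G$, the side $D$ on which it causes trouble, and its tail exponent $\Lambda$.

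\begin{table}[ht]
\centering
\caption{The heavy term of the tilt.}\label{heavy}
\medskip
\begin{tabular}{lccc}
\hline
Reference law & $s(x)$ & $D$ & $\Lambda(y)$\\
\hline
Lognormal$(\mu,\sigma^2)$ & $x$ & $(1,\infty)$ & $\log^2y/(2\sigma^2)$\\
Gamma with shape $\kappa$ & $\log^2x$ & $(0,1)$ & $\kappa\sqrt y$\\
\hline
\end{tabular}
\end{table}

If even one neighbor omits $s$ from its tilt, then $q$ has an exponential moment and the limit is normal. We therefore assume that {\em every tilt contains $s$}. The tilts of the final Beaver fit in \cite{ZPK} all contain both $x$ and $\log^2x$.

Regress $s$, under $G$, on the constant and the other terms common to all the tilts. Let $\tau$ be the standard deviation of the residual, and choose $q_1$ to be the residual divided by $\tau$. Then $q_2,\dots,q_d$ do not involve $s$. Let $M$ be the largest value of $s$ among the neighbors' observations in $D$. It comes from their maximum if $G$ is lognormal, and from their minimum if $G$ is gamma. Put
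\[
z_n=\frac{\tau\sqrt n\,\Lambda(M)}M,\qquad \zeta_n=z_n\Lambda(M),\qquad c_*^2(T)=\sum_{j\ge2}c_j^2(T).
\]

\begin{theorem}\label{hybrid}
Under the assumptions of this section, suppose $z_n\pto z\in[0,\infty]$.

\smallskip\noindent
(a) $Z_n^*=(\min(Z_{n1},z),Z_{n2},\dots,Z_{nd})^\top+o_p(1)$. For every $\epsilon\in(0,1)$, the second relation in (\ref{cond}) remains true if the sum is restricted to $t_i\in D$ with $s(t_i)\ge(1-\epsilon)M$.

\smallskip\noindent
(b) For fixed $T$, $\ n\tilde V(T)=c_1^2(T)\,I[Z_{n1}<z]+c_*^2(T)+o_p(1)$.

\smallskip\noindent
(c) Let $m=1$, and let $W$ be the Z-statistic for the true coefficient of $s$. Then
\[
W^2=\begin{cases}Z_{n1}^2+o_p(1)&\text{on }\{Z_{n1}<z\},\\
(1+o_p(1))\,\zeta_n(Z_{n1}-z)&\text{on }\{Z_{n1}>z\},\end{cases}
\]
and $\chi^2=(1+o_p(1))W^2+\sum_{j\ge2}Z_{nj}^2+o_p(1)$. The likelihood ratio statistic for the true coefficient of $s$ is $Z_{n1}^2-(Z_{n1}-z)_+^2+o_p(1)$.
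\end{theorem}

Thus, when $Z_{n1}>z$, the coefficient of $s$ is fixed by the extreme observations, and the fit reports the variance it would report if that coefficient were known. Its standardized error is nevertheless $z$ in absolute value.

We first apply this to the choice of the tilt. When both samples belong to the same family, the true coefficient of $s$ is zero.

\begin{corollary}\label{size}
Let $m=1$ and $h_1=(x,\log x,\log^2x)^\top$, and consider the 5\% Z-test for dropping $s$.

\smallskip\noindent
(a) Let $G$ be Lognormal$(\mu,\sigma^2)$ and $G_1$ be Lognormal$(\mu_1,\sigma_1^2)$. Put $M_N=\exp(\mu_1+\sigma_1\sqrt{2\log N})$. The limiting size is given in Table \ref{sizes}.

\smallskip\noindent
(b) Let $G$ and $G_1$ be gamma laws with shapes $\kappa$ and $\kappa_1$, and suppose $\log N/\sqrt n\to A\in[0,\infty]$. The limiting size is $1.025-\Phi(\min(1.96,\tau\kappa\kappa_1/A))$. In particular, it is 0.525 whenever $\log N\gg\sqrt n$.
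\end{corollary}

\begin{table}[ht]
\centering
\caption{Limiting size of the 5\% Z-test for the term $x$, for two lognormal samples. Here $0<A<\infty$.}\label{sizes}
\medskip
\begin{tabular}{ll}
\hline
Growth of the neighbor & Limiting size\\
\hline
$M_N\ll\sqrt n\log^2n$ & $0.05$\\
$M_N\sim A\sqrt n\log^2n$ & $1.025-\Phi\big(\min(1.96,\ \tau/(8\sigma^2A))\big)$\\
$\sqrt n\log^2n\ll M_N\ll\sqrt n\log^4n$ & $0.525$\\
$M_N\sim A\sqrt n\log^4n$ & $1.025-\Phi\big(1.96^2\cdot64\sigma^4A/\tau\big)$\\
$M_N\gg\sqrt n\log^4n$ & $0.025$\\
\hline
\end{tabular}
\end{table}

\begin{proof}
Since $\Lambda(M)\pto\infty$, we have $\zeta_n\pto\infty$ whenever $z>0$. By Theorem \ref{hybrid}(c), the limiting size is then $1.025-\Phi(\min(1.96,z))$. If $z=0$ and $\zeta_n\pto\zeta\in[0,\infty]$, it is $1.025-\Phi(1.96^2/\zeta)$.

In case (a), the maximum of $N$ standard normal variables is $\sqrt{2\log N}+o_p(1)$, so $M/M_N\pto1$. In the second and fourth rows, $\Lambda(M)\sim\log^2n/(8\sigma^2)$. This gives $z=\tau/(8\sigma^2A)$ and $\zeta=\tau/(64\sigma^4A)$, respectively. The other rows follow because $\Lambda(y)/y$ and $\Lambda^2(y)/y$ are eventually decreasing.

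In case (b), $G_1(x)$ is asymptotic to a multiple of $x^{\kappa_1}$ as $x\to0$, so $\sqrt M=\kappa_1^{-1}\log N+O_p(1)$. Hence $z=\tau\kappa\kappa_1/A$, while $\zeta_n=\tau\kappa^2\sqrt n\to\infty$.
\end{proof}

Both transitions in Table \ref{sizes} take place at $\log N\sim\log^2n/(8\sigma_1^2)$. Between them, if $G_1=G$, Theorem \ref{hybrid}(c) shows that the 5\% chi-square test of equidistribution also has limiting size $\frac12+\frac12(0.05)=0.525$.

We turn next to the threshold probabilities, for any $m$.

\begin{corollary}\label{cover}
In Theorem \ref{hybrid}, fix $T$ with $c_*(T)>0$ and put $\rho=|c_1(T)|/c_*(T)$. The coverage of the 95\% interval for $1-G(T)$ tends to
\begin{equation}
\Prob\big(|\rho Z+Z'|\le1.96\sqrt{1+\rho^2},\ Z<z\big)+(1-\Phi(z))\,\Prob\big(|Z'+\rho z|\le1.96\big),
\label{coverage}
\end{equation}
where $Z,Z'$ are independent standard normal variables and the last term is zero if $z=\infty$. This equals 0.95 for $z=0$ and for $z=\infty$, and it is never below 0.475. For two lognormal samples and the full tilt, its infimum over $T$ and over growth rates of $N$ is 0.475.
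\end{corollary}

\begin{proof}
Formula (\ref{coverage}) follows from (\ref{G}) and Theorem \ref{hybrid}(a),(b). By symmetry, its first term equals 0.475 at $z=0$, and this term increases with $z$. This gives the lower bound and the two boundary values.

With a lognormal reference and the full tilt, the increasing function $\log x$ is in the span of $1,q_2,q_3$. Hence $c_*(T)>0$ for all $T>0$. Also $c(T)=-\int_T^\infty q\,dG$, where $q_1(x)\sim x/\tau$ and $q_2,q_3=O(\log^2x)$ as $x\to\infty$. So $\rho\to\infty$ as $T\to\infty$. For $0<z<1.96$, (\ref{coverage}) then tends to $\Phi(z)-0.025$. Every such $z$ occurs in the second row of Table \ref{sizes}, and we let $z\downarrow0$.
\end{proof}

These limits are approached slowly, and we make no claim about the radon intervals reported in \cite{ZPK}. The sample sizes there are, however, large enough for the question to arise. For two samples from the same lognormal law with $\sigma=1$, $n=816$ and $N=12{,}328$, the median of $q_1(M)$ is about 36, while $\sqrt n$ is about 29. The usual quadratic expansion treats $q_1(t_i)/\sqrt n$ as small.

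\section{Summary}

The DRM has been studied with fixed ratios of sample sizes in \cite{QZ,FKQS,Lu}, and with variable tilts in \cite{ZPK}. For a fixed small sample and a growing large one, Owen \cite{Owen} and Glasserman and Li \cite{GL} find the limit of the fitted coefficients under exponential moment conditions. Owen also shows numerically that the slope tends to zero for a Cauchy majority. The closest results to ours are those of Wang \cite{Wang} and Zhang and Chen \cite{ZC}, in which both samples grow and their ratio diverges. They obtain normal limits, assuming respectively that the moment generating function is finite everywhere and near the origin. Fithian and Wager \cite{FW} treat heavy tails and a large background sample by designing a tilt for the purpose.

Here the tilt is given and has only second moments, and we have described the fit whether or not it is asymptotically normal. Projections of normal vectors are familiar from problems with a parameter on a boundary \cite{Chernoff,SL}. Our case $z=0$ has that form, and reflects the fact that the exponential family generated by $(x,\log x,\log^2x)$ is not steep in the sense of \cite{BN}. The likelihood (\ref{est}), however, has no boundary. The constraint is created by the data, and its distance from the truth depends on the size of the neighbors. The word condensation is borrowed from a similar escape of a conserved quantity in particle systems \cite{GSS}. The collapse of the Z-statistic in the last row of Table \ref{sizes} resembles the effect found by Hauck and Donner \cite{HD}.

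For practice, the results favor likelihood ratio tests for choosing the tilts, and the trimmed fit for intervals, when the neighbors are very large and the data are skewed.

\begin{appendices}
\section{Appendix: Asymptotic Results}

The localization of a concave likelihood by its quadratic approximation is standard; see \cite{HP}. We apply it to the observations which are not remote. The additional step is to show that the remote ones act as the constraint $u\in K_n$. Below, $C$ denotes a constant which may change from line to line, and w.h.p.\ means with probability tending to one.

\subsection{Expansion of the Likelihood}

Write $\pi_k$ for $\pi_k(\cdot;\theta)$ at the true parameter, and put $\gamma_k=n_kw_k/\sum_{j\ge1}n_jw_j$ for $k\ge1$. Then $\pi_0=r/(1+r)$ and $\pi_k=(1-\pi_0)\gamma_k$. Let $F=\{b>\sqrt n\}$ and $e_n=\min(1,b/\sqrt n)$. Both $e_n$ and $\pi_0$ tend to zero pointwise, and $I_F\le e_n$. By (\ref{DRM}), for nonrandom $f$,
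\begin{equation}
\E\sum_i\pi_k(t_i)f(t_i)=n_k\int f\,dG_k,\qquad \E\sum_{k_i\ge1}r(t_i)f(t_i)=n\int f\,dG .
\label{mean}
\end{equation}
Let $\nu f=n^{-1}\sum_i\pi_0(t_i)f(t_i)$. It has mean $\int f\,dG$, and $n\Var(\nu f)\le\int\pi_0f^2dG$. Dominated convergence gives
\begin{equation}
\sqrt n\Big(\nu f-\int f\,dG\Big)\pto0\quad(f\in L^2(G)),\qquad \nu f\pto\int f\,dG\quad(f\in L^1(G)),
\label{nu}
\end{equation}
the second statement by approximating $f$ by bounded functions. It also gives, with convergence in mean,
\begin{equation}
\nu(\pi_0b^2)\to0,\qquad \sum_ie_n(t_i)b^2(t_i)\Big(\frac{\pi_0(t_i)}n+\frac1N\Big)\to0 .
\label{small}
\end{equation}

We have $nG(F)\le\int_Fb^2dG\to0$. So w.h.p.\ no reference observation is remote, and we work on that event. By (\ref{mean}), $\E\Psi_n(0)=nG(F)\to0$, so $0\in K_n$ w.h.p. The second moments also imply $\max_ib(t_i)=o_p(\sqrt N)$. Finally, if $g\ge0$ and $\int e^{\epsilon g}dG<\infty$ for some $\epsilon>0$, then for every $A>0$,
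\begin{equation}
\E\sum_{i\in R}r(t_i)e^{Ag(t_i)/\sqrt n}\le e^AnG(F)+\int_{g>\sqrt n}g^2e^{Ag/\sqrt n}dG\to0 .
\label{light}
\end{equation}

Let $\mathcal V$ be a complement of $\{(f,\dots,f):f\in\mathcal H\}$ in $\mathcal H_1\times\dots\times\mathcal H_m$. For $m=1$ it is $\{0\}$. Every $\theta$ corresponds to exactly one $\xi=(a,u,v)\in\mathbb R\times\mathbb R^d\times\mathcal V$ through
\begin{equation}
\log w_k(\cdot;\theta)-\log w_k=\frac{v_k}{\sqrt N}-\frac{a+u^\top q}{\sqrt n},\qquad k\ge1 .
\label{local}
\end{equation}
Put $\psi_0^\xi=(a+u^\top q)/\sqrt n$ and $\psi_k^\xi=v_k/\sqrt N$ for $k\ge1$. Then $\pi_k(\cdot;\theta)$ is
\[
\pi_k^\xi=\frac{\pi_k\exp(\psi_k^\xi)}{\sum_j\pi_j\exp(\psi_j^\xi)} .
\]
The centered log-likelihood $L(\xi)=\sum_i\log(\pi_{k_i}^\xi/\pi_{k_i})(t_i)$ is concave. Let $L^\circ$ be the same sum over $t_i\notin F$.

For a probability vector $p$, write $\Var_p(\psi)=\sum_{k<j}p_kp_j(\psi_k-\psi_j)^2$. With $\gamma_k^*=\lambda_kw_k/\sum_{j\ge1}\lambda_jw_j$, define
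\[
J(v)=\sum_{k\ge1}\lambda_k\int\Var_{\gamma^*}(v)\,dG_k .
\]
This vanishes only if $v_1=\dots=v_m$ almost everywhere, which forces $v=0$ in $\mathcal V$. We use coordinates on $\mathcal V$ in which $J(v)=|v|^2$.

\begin{lemma}\label{near}
There is $U_n=O_p(1)$ such that, with $Q(\xi)=u^\top Z_n+v^\top U_n-|\xi|^2/2$, the function $L^\circ-Q$ and its first two derivatives are $o_p(1)$ uniformly on bounded sets. Furthermore, let
\[
\Gamma(\xi)=n^{-1/2}\sum_{t_i\notin F}\pi_0^\xi(t_i)I[t_i\le T].
\]
Then, uniformly on bounded sets,
\begin{equation}
\Gamma(0)=\sqrt n\,G(T)+o_p(1),\quad \nabla\Gamma(\xi)\pto(G(T),c(T),0),\quad \frac1n\sum_{t_i\notin F}\pi_0^\xi(t_i)^2\pto0 .
\label{Gamma}
\end{equation}
\end{lemma}

\begin{proof}
Fix a direction $\eta=(a',u',v')$ and write $\psi=\psi^\eta$. An observation contributes $\Var_{\pi^\xi}(\psi)$ to minus the second derivative of $L$ in this direction, and
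\begin{equation}
\Var_\pi(\psi)\le\sum_k\pi_k\psi_k^2\le Cb^2(\pi_0/n+1/N).
\label{env}
\end{equation}
Outside $F$ we have $\pi_k^\xi=\pi_k(1+O(e_n))$, uniformly for bounded $\xi$. By (\ref{small}) and (\ref{env}), minus the second derivative of $L^\circ$ is therefore $\sum_i\Var_{\pi(t_i)}(\psi(t_i))+o_p(1)$, where the sum is over all observations. Now
\[
\Var_\pi(\psi)=\pi_0(1-\pi_0)\Big(\psi_0-\sum_{k\ge1}\gamma_k\psi_k\Big)^2+\frac{1-\pi_0}N\Var_\gamma(v').
\]
The first terms add up to
\[
\nu\big[(1-\pi_0)(a'+u'^\top q+O(b\sqrt{n/N}))^2\big]\pto a'^2+|u'|^2,
\]
by (\ref{nu}) and (\ref{small}). The function $(1-\pi_0)\Var_\gamma(v')$ is at most $Cb^2$ and converges pointwise to $\Var_{\gamma^*}(v')$. By the law of large numbers and dominated convergence, the second terms add up to $J(v')+o_p(1)$. This proves the claim on second derivatives.

The first derivative at $0$, restricted to observations in a set $A$, is
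\[
\sum_{t_i\in A}\Big(\psi_{k_i}-\sum_k\pi_k\psi_k\Big)(t_i).
\]
By (\ref{mean}), it has mean zero and variance at most $\E\sum_{t_i\in A}\Var_{\pi(t_i)}(\psi(t_i))$. This bound is $O(1)$ for every $A$, and it tends to zero for $A=F$. Hence the $v$-gradient $U_n$ of $L^\circ$ at $0$ is $O_p(1)$. The $(a,u)$-gradient is
\[
n^{-1/2}\sum_{k_i=0}(1,q(t_i))-\sqrt n\,\nu(1,q)+o_p(1)=(0,Z_n)+o_p(1),
\]
by (\ref{nu}). Integrating the second derivatives completes the first part.

The first statement in (\ref{Gamma}) follows from (\ref{nu}) and $\E\sum_{t_i\in F}\pi_0(t_i)=nG(F)\to0$. The derivative of $\Gamma$ in the direction $\eta$ has the form
\[
\nu\Big[I_{F^c}\,I[\,\cdot\le T]\,\big(1+O(e_n+\pi_0)\big)\big(a'+u'^\top q+O(b\sqrt{n/N})\big)\Big],
\]
which converges uniformly to $a'G(T)+u'^\top c(T)$. The last sum in (\ref{Gamma}) is at most $C\,\nu(\pi_0)\pto0$.
\end{proof}

The fitted odds of the reference sample under $\xi$ are $re^\phi$, where
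\[
\phi=\psi_0^\xi-\log\sum_{k\ge1}\gamma_k\exp(\psi_k^\xi).
\]
Since $\max_ib(t_i)=o_p(\sqrt N)$, we have w.h.p., for all $i$ and all $\xi$ in a given bounded set,
\begin{equation}
|\phi(t_i)-u^\top q(t_i)/\sqrt n|\le\log2 .
\label{odds}
\end{equation}

\begin{lemma}\label{far}
Let $\Omega(\xi)=\sum_{i\in R}\log(1+r(t_i)e^{\phi(t_i)})$. Uniformly on bounded sets,
\begin{equation}
L=Q-\Omega+o_p(1),\qquad\text{and w.h.p.}\quad\log\big(1+\tfrac12\Psi_n(u)\big)\le\Omega(\xi)\le2\Psi_n(u).
\label{expansion}
\end{equation}
\end{lemma}

\begin{proof}
For $k\ge1$ we have $\pi_k^\xi=\gamma_k^v/(1+re^\phi)$, where $\gamma_k^v$ is proportional to $\gamma_k\exp(v_k/\sqrt N)$ and sums to one. Hence
\[
L-L^\circ=\sum_{i\in R}\log(\gamma_{k_i}^v/\gamma_{k_i})(t_i)-\Omega(\xi)+\Omega(0),
\]
and $0\le\Omega(0)\le\Psi_n(0)\pto0$. The gradient of the sum at $v=0$ has mean zero, and its variance is at most $C\sum_{k\ge1}\int_Fb^2dG_k\to0$. The Hessian of the sum is bounded by $CN^{-1}\sum_{i\in R}b^2(t_i)\pto0$. So the sum is uniformly $o_p(1)$, and Lemma \ref{near} gives the expansion.

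The bounds on $\Omega$ follow from (\ref{odds}) and $\log(1+\sum x_i)\le\sum\log(1+x_i)\le\sum x_i$ for $x_i\ge0$.
\end{proof}

\subsection{Asymptotic Behavior of $\tilde\theta$ and $\tilde G$}

\begin{proof}[Proof of Theorem \ref{main}]
By (\ref{expansion}), $L\le Q+o_p(1)$ on bounded sets. So, with probability arbitrarily close to one, $L<0=L(0)$ on a large enough sphere. Since $L$ is concave, it has a maximizer $\tilde\xi=(\tilde a,\tilde u,\tilde v)=O_p(1)$. The maximizer is unique w.h.p., because $L-L^\circ$ is concave and the Hessian of $L^\circ$ is negative definite on the ball.

The point $\xi^*=(0,Z_n^*,U_n)=O_p(1)$ is the projection of $(0,Z_n,U_n)$ on the convex set $\mathcal K=\mathbb R\times K_n\times\mathcal V$. Therefore
\begin{equation}
Q(\xi)\le Q(\xi^*)-\tfrac12|\xi-\xi^*|^2,\qquad \xi\in\mathcal K .
\label{proj}
\end{equation}
Since $\Psi_n(0)\pto0$, there are constants $\epsilon_n\downarrow0$ such that $\Psi_n(0)^{\epsilon_n}\pto0$. Let $\xi_-$ denote $\xi$ with $u$ replaced by $(1-\epsilon_n)u$. Then $Q(\xi_-)=Q(\xi)+o_p(1)$ uniformly on bounded sets. H\"older's inequality gives
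\begin{equation}
\Psi_n((1-\epsilon_n)u)\le\Psi_n(u)^{1-\epsilon_n}\,\Psi_n(0)^{\epsilon_n}.
\label{holder}
\end{equation}

As $\Psi_n(Z_n^*)\le1$, (\ref{holder}) and (\ref{expansion}) show that $\Omega(\xi^*_-)\pto0$. The inequality $L(\tilde\xi)\ge L(\xi^*_-)$ thus becomes
\begin{equation}
Q(\tilde\xi)-\Omega(\tilde\xi)\ge Q(\xi^*)+o_p(1).
\label{compare}
\end{equation}
In particular $\Omega(\tilde\xi)=O_p(1)$, and then $\Psi_n(\tilde u)=O_p(1)$ by (\ref{expansion}). A second use of (\ref{holder}) shows that $\tilde\xi_-\in\mathcal K$ w.h.p. Applying (\ref{proj}) to $\tilde\xi_-$ and combining with (\ref{compare}), we get
\[
\Omega(\tilde\xi)+\tfrac12|\tilde\xi_--\xi^*|^2\le o_p(1).
\]
Hence
\begin{equation}
\tilde\xi=\xi^*+o_p(1),\qquad \Omega(\tilde\xi)\pto0,\qquad L(\tilde\xi)=Q(\xi^*)+o_p(1).
\label{argmax}
\end{equation}

Now (\ref{theta}) follows from (\ref{local}). Since $x/(1+x)\le\log(1+x)$, we have $\sum_{i\in R}\omega_i\le\Omega(\tilde\xi)\pto0$. The likelihood equation for $u$ is
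\[
\nabla_uL^\circ(\tilde\xi)=n^{-1/2}\sum_{i\in R}\omega_iq(t_i),
\]
and its left side is $Z_n-\tilde u+o_p(1)$ by Lemma \ref{near}. This proves (\ref{cond}). Finally, $\sqrt n\,\tilde G(T)=\Gamma(\tilde\xi)+o_p(1)$, so (\ref{G}) follows from (\ref{Gamma}) and $\tilde a\pto0$.
\end{proof}

The quantities $\tilde V$ and $\chi^2$ are unchanged by the reparametrization (\ref{local}). From now on $\mathcal I$ is written in the coordinates $\xi$.

\begin{proof}[Proof of Theorem \ref{tests}]
Here $\xi=(a,u)$, and the hypothesis is $u=0$. By Lemma \ref{far}, $L(a,0)=-a^2/2+o_p(1)$ uniformly on bounded sets, so its maximum is $o_p(1)$ by concavity. By (\ref{argmax}), the likelihood ratio statistic is $2Q(\xi^*)+o_p(1)$, which is the stated expression.

By the Schur complement formula, $\chi^2$ is the minimum over $a$ of the quadratic form $\mathcal I$ evaluated at $(a,\tilde u)$. By Lemma \ref{near}, that value is at least
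\[
(1-o_p(1))(a^2+|\tilde u|^2)+\frac1n\sum_{i\in R}\omega_i(1-\omega_i)(a+\tilde u^\top q(t_i))^2 .
\]
Use $\sum_{i\in R}\omega_i\pto0$ and $(a+y)^2\ge y^2/2-a^2$. Then w.h.p.
\[
\chi^2\ge(1-o_p(1))|\tilde u|^2+\frac1{4n}\sum_{i\in R}\omega_i(\tilde u^\top q(t_i))^2 .
\]
If $R$ is not empty, the Cauchy--Schwarz inequality and (\ref{cond}) bound the last term below by
\[
\frac{\big((Z_n-Z_n^*)^\top Z_n^*+o_p(1)\big)^2}{4\sum_{i\in R}\omega_i}.
\]
If $R$ is empty, then $Z_n^*=Z_n$. Both claims on $\chi^2$ follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{trim}]
The trimmed fit maximizes the concave function $L^\circ$. By Lemma \ref{near}, its maximizer is $(0,Z_n,U_n)+o_p(1)$, and its information matrix tends to the identity. This gives the expansion of the coefficients and the limits of the test statistics. By (\ref{Gamma}), (\ref{G}) holds with $Z_n$, and
\[
n\tilde V(T)=-G^2(T)+|(G(T),c(T),0)|^2+o_p(1)=|c(T)|^2+o_p(1).\qedhere
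\]
\end{proof}

\subsection{The Gamma and Lognormal Case}

We prove Theorem \ref{hybrid}. Let $g$ be one plus the sum of the absolute values of the two terms of $(x,\log x,\log^2x)$ other than $s$. Let $f_k$ be the density of $s(X)$ on the event $X\in D$, when $X\sim G_k$. The following facts are read off the gamma and lognormal densities.

\begin{enumerate}
\item[(i)] $\int e^{\epsilon g}dG<\infty$ for some $\epsilon>0$. Also $|q_1-s/\tau|\le Cg$, and $|q_j|\le Cg$ for $j\ge2$.
\item[(ii)] Outside $D$, $b\le Cg$. On $D$, $g\le C(1+\Lambda(s))\le C(1+\sqrt s)$ and $c_0s\le b\le C(1+s)$.
\item[(iii)] As $y\to\infty$, $-\log f_0(y)\sim\Lambda(y)$ and $\Lambda(y)/\log y\to\infty$. The ratio $\Lambda(y)/\sqrt y$ is eventually nonincreasing.
\item[(iv)] Each $(\log f_k)'$ is bounded on $[1,\infty)$, and hence $f_k(y)\le C\int_y^\infty f_k$ there.
\end{enumerate}
For (iii) and (iv) with $s=\log^2x$, note that $f_k(y)$ is proportional to $y^{-1/2}\exp(-\kappa_k\sqrt y-\vartheta_ke^{-\sqrt y})$ for a gamma law with shape $\kappa_k$ and rate $\vartheta_k$. For a lognormal law it is proportional to $y^{-1/2}\exp(-(\sqrt y+\mu_k)^2/(2\sigma_k^2))$.

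Write $s_i=s(t_i)$ and $R_D=\{i\in R:t_i\in D\}$. By (ii), $s_i\ge\sqrt n/C$ on $R_D$ for large $n$. Define
\[
\Delta=\frac1{\tau\sqrt n}\sum_{i\in R_D}\omega_is_i,\qquad B=\frac1{\tau^2n}\sum_{i\in R_D}\omega_is_i^2 .
\]

\medskip\noindent
{\em Step 1: only the direction of $s$ is affected.}
By (\ref{mean}), (i) and (ii), for every $A>0$,
\[
\E\,\frac1n\sum_{i\in R\setminus R_D}r(t_i)b^2(t_i)e^{Ab(t_i)/\sqrt n}=\int_{F\setminus D}b^2e^{Ab/\sqrt n}dG\to0 .
\]
In view of (\ref{odds}), $\tilde u=O_p(1)$, and $b>\sqrt n$ on $F$, this gives
\begin{equation}
\frac1{\sqrt n}\sum_{i\in R\setminus R_D}\omega_ib(t_i)\le\frac1n\sum_{i\in R\setminus R_D}\omega_ib^2(t_i)\pto0 .
\label{other}
\end{equation}
Uniformly on $R_D$, (i) and (ii) give $q(t_i)=(s_i/\tau)((1,0,\dots,0)^\top+o(1))$. So (\ref{cond}) implies $\Delta=O_p(1)$ and
\begin{equation}
\tilde u_1=Z_{n1}-\Delta+o_p(1),\qquad \tilde u_j=Z_{nj}+o_p(1)\quad(j\ge2).
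\label{score}
\end{equation}
They also give, uniformly on $R_D$,
\begin{equation}
\frac{\tilde u^\top q(t_i)}{\sqrt n}=\frac{\tilde u_1s_i}{\tau\sqrt n}+o_p(1)\,\Lambda(s_i).
\label{exponent}
\end{equation}

\medskip\noindent
{\em Step 2: negligible observations.}
Fix $\delta\in(0,1)$, and let $R_\delta$ be the set of $i\in R_D$ with
\[
\tilde u_1s_i/(\tau\sqrt n)\le(1-\delta)\Lambda(s_i).
\]
By (\ref{odds}) and (\ref{exponent}), w.h.p.\ $\omega_i\le2r(t_i)e^{(1-\delta/2)\Lambda(s_i)}$ on $R_\delta$. By (\ref{mean}) and (iii), for large $n$,
\[
\E\sum_{i\in R_D}r(t_i)s_i^2e^{(1-\delta/2)\Lambda(s_i)}\le n\int_{\sqrt n/C}^\infty y^2e^{-\delta\Lambda(y)/4}dy\to0 .
\]
Hence the indices in $R_\delta$ contribute $o_p(1)$ to both $\Delta$ and $B$. Since $s_i\le M$ and $\Lambda(y)/y$ is eventually decreasing, $R_\delta=R_D$ whenever $\tilde u_1\le(1-\delta)z_n$. Consequently,
\begin{equation}
\Delta=o_p(1)\ \text{ and }\ B=o_p(1)\quad\text{on }\{\tilde u_1\le(1-\delta)z_n\}.
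\label{sub}
\end{equation}

\medskip\noindent
{\em Step 3: the upper bound on $\tilde u_1$.}
Suppose $z<\infty$. Then $M/\sqrt n=\tau\Lambda(M)/z_n\pto\infty$, so the observation $t^*$ at which $M$ is attained is remote w.h.p. Its weight tends to zero by (\ref{cond}). By (\ref{odds}), w.h.p.
\begin{equation}
\tilde u^\top q(t^*)/\sqrt n\le-\log r(t^*).
\label{barrier}
\end{equation}
Let $H(y)=\sum_{k\ge1}n_k\int_y^\infty f_k$. Then $\Prob(M\le y)\le e^{-H(y)}$, and so $H(M)=O_p(1)$. Since $s$ is one-to-one on $D$, (iv) gives
\[
\frac1{r(t^*)}=\frac{\sum_{k\ge1}n_kf_k(M)}{nf_0(M)}\le\frac{CH(M)}{f_0(M)} .
\]
By (iii), $-\log r(t^*)\le(1+o_p(1))\Lambda(M)$. With (\ref{exponent}) and (\ref{barrier}) we obtain
\begin{equation}
\tilde u_1\le(1+o_p(1))\,z_n .
\label{wall}
\end{equation}

\medskip\noindent
{\em Step 4: the two cases.}
If $z=\infty$, then $\tilde u_1\le z_n/2$ w.h.p., so $\Delta$ and $B$ are $o_p(1)$ by (\ref{sub}).

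Let $z<\infty$. Since $Z_{n1}$ has a continuous limit law, it suffices to consider $\{Z_{n1}<z-\epsilon\}$ and $\{Z_{n1}>z+\epsilon\}$ for fixed $\epsilon>0$. On the first event, (\ref{score}) and $\Delta\ge0$ give $\tilde u_1\le z-\epsilon/2\le(1-\delta)z_n$ w.h.p.\ for small $\delta$. Again $\Delta$ and $B$ are $o_p(1)$.

On the second event, (\ref{score}) and (\ref{wall}) give $\Delta\ge\epsilon/2$ w.h.p. By (\ref{sub}), $\tilde u_1>(1-\delta)z_n$ w.h.p., for every $\delta$. So on this event
\begin{equation}
\tilde u_1=(1+o_p(1))z_n,\qquad \Delta=Z_{n1}-z+o_p(1).
\label{super}
\end{equation}
Moreover, w.h.p.\ every $i\in R_D\setminus R_\delta$ satisfies
\[
(1-\delta)\Big(\frac M{s_i}\Big)^{1/2}\frac{\Lambda(M)}M\le(1-\delta)\frac{\Lambda(s_i)}{s_i}<\frac{\tilde u_1}{\tau\sqrt n}\le(1+\delta)\frac{\Lambda(M)}M ,
\]
where the first inequality comes from (iii). Thus $M(1-\delta)^2/(1+\delta)^2\le s_i\le M$. As $\delta$ is arbitrary, Step 2 shows that
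\begin{equation}
B=(1+o_p(1))\,(Z_{n1}-z)\frac M{\tau\sqrt n}\to\infty\quad\text{on }\{Z_{n1}>z\}.
\label{B}
\end{equation}
Since $\tilde u=Z_n^*+o_p(1)$, part (a) of the theorem follows from (\ref{other}), (\ref{score}) and this step.

\medskip\noindent
{\em Step 5: the information matrix.}
By Lemma \ref{near}, the observations which are not remote contribute the identity plus $o_p(1)$ to $\mathcal I$. The remote ones contribute a nonnegative definite matrix. By (\ref{other}) and $\max_{i\in R}\omega_i\pto0$, its diagonal entry for $u_1$ is
\[
\frac1n\sum_{i\in R}\omega_i(1-\omega_i)q_1^2(t_i)=(1+o_p(1))B+o_p(1).
\]
On $R_D$ we have $g^2\le Cs$, so the entries for $a,u_2,\dots,u_d$ are at most $C\Delta/\sqrt n+o_p(1)=o_p(1)$. Those for $v$ are at most $CN^{-1}\sum_{i\in R}b^2(t_i)=o_p(1)$. The off-diagonal entries are controlled by the Cauchy--Schwarz inequality. Let $S$ be the diagonal matrix with entry $(1+B)^{-1/2}$ for $u_1$ and ones elsewhere. Then
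\begin{equation}
S\,\mathcal I\,S=\mathrm{Id}+o_p(1),\qquad \mathcal I^{-1}=S\,(\mathrm{Id}+o_p(1))\,S .
\label{info}
\end{equation}

The remote observations contribute at most $Cn^{-1}\sum_{i\in R}\omega_ib(t_i)=o_p(1)$ to $\sqrt n\,\dot G$, and $n^{-1}\sum_{i\in R}\omega_i^2\pto0$. By (\ref{var}), (\ref{Gamma}) and (\ref{info}),
\[
n\tilde V(T)=\frac{c_1^2(T)}{1+B}+c_*^2(T)+o_p(1).
\]
Step 4 now gives part (b).

For $m=1$, the error in the coefficient of $s$ is $-\tilde u_1/(\tau\sqrt n)$. So (\ref{info}) gives
\[
W^2=(1+o_p(1))\,\tilde u_1^2(1+B),\qquad
\chi^2=(1+o_p(1))\Big(\tilde u_1^2(1+B)+\sum_{j\ge2}\tilde u_j^2\Big).
\]
On $\{Z_{n1}<z\}$ we have $B=o_p(1)$ and $\tilde u_1=Z_{n1}+o_p(1)$. On $\{Z_{n1}>z\}$ we use (\ref{super}), (\ref{B}) and $z_n^2M/(\tau\sqrt n)=\zeta_n$. This proves the formulas for $W^2$ and $\chi^2$.

Finally, fixing the coefficient of $s$ at its true value means $u_1=0$. There, (i) and (\ref{light}) show that $\Psi_n\pto0$ uniformly on bounded sets, so $L=Q+o_p(1)$. By concavity, the restricted maximum of $L$ is $\frac12\sum_{j\ge2}Z_{nj}^2+o_p(1)$. Subtracting it from $L(\tilde\xi)$ in (\ref{argmax}) and using part (a) gives the likelihood ratio statistic. This completes the proof of Theorem \ref{hybrid}.\qed
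\end{appendices}

\end{document}
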